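# The Price of an Unknown Curriculum: Sequential versus Joint Learning of Multiple Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that many linear classification tasks with margin $1/B$ can be arranged so that neighbouring tasks have similar solutions, but the arrangement is unknown. Solving the tasks separately takes order $B^2$ examples each. Sequential transfer in the best order can need only polylogarithmically many.

We study how much of this gain is available in polynomial time. For sequential learners the answer is essentially none. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient method that transfers along a sequence or a tree always succeeds with $B^{2-\varepsilon}$ examples per task. However, a curriculum can be exploited without being found. We give a semidefinite program that competes with the best order at an extra cost of $\tilde O(B^{4/3})$ examples per task, in any dimension and for arbitrary, task-dependent input distributions. We prove that the exponent $4/3$ cannot be improved by low-degree predictors.

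## 1. Introduction

Multi-task learning saves labelled data by letting related tasks inform each other. Often each task resembles only a few of the others, and nobody tells the learner which ones. The learner then has to discover the relations from the same small training sets that made sharing necessary.

Pentina, Sharmanska and Lampert [1] proposed to treat this as the search for a *curriculum*. Tasks are solved one at a time, each with a bias towards the preceding solution. They proved a generalization bound that holds for all orders at once, and minimized it greedily. In their experiments this outperformed a joint multi-task method. They left trees and general task graphs for future work.

Their bound certifies an order once it has been found. It does not say whether a good order will be found when one exists, or whether looking for it is the best use of the data. We answer both questions in the worst case. The table shows the results for constant target error, polynomially many tasks, and a curriculum of constant cost (defined in Section 3).

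| Learner | Examples per task | Result |
|---|---|---|
| Sequential, exhaustive search | $\operatorname{polylog}B$ suffice | Proposition 1 |
| Sequential, polynomial time | $B^{2-o(1)}$ needed, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ | Theorem 3 |
| Joint, polynomial time | $\tilde O(B^{4/3})$ suffice | Theorem 2 |
| Any predictor of degree $B^{o(1)}$ | $B^{4/3-o(1)}$ needed | Theorem 4 |

Thus efficient joint learning is polynomially better than efficient sequential learning, even on tasks that are promised to have an excellent curriculum.

## 2. Related Work

When the relations between tasks are known, graph regularization [2] has dimension-free guarantees [3]. For a known order, the relevant quantity is the path length used in online tracking [4]. Proposition 1 combines that idea with the bound of [1], and serves as our benchmark.

Several convex methods learn a task kernel together with the predictors [5, 6, 7], and ours belongs to this family. We also constrain the kernel to be entrywise nonnegative, as in the $k$-means relaxation of Peng and Wei [8]. Relaxations of that kind have been used to group tasks [9]. Our contribution is the guarantee.

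The earlier guarantees for efficient learners that we know of deteriorate with the number $K$ of distinct predictors, or restrict the inputs. For trace norm regularization, Maurer and Pontil [10] obtain the leading term $B\sqrt{K\|\Sigma\|/m}$, where $\Sigma$ is the average input covariance and $m$ the sample size per task. This gives no gain once $K\|\Sigma\|\ge1$. The kernel method of Herbster *et al.* [11] also pays a cost per task that grows with $K$. Kong *et al.* [12] cluster regression tasks through pairwise inner products, which also drive our analysis. They assume separated clusters and a common isotropic sub-Gaussian input distribution. We avoid such assumptions by splitting each covariance into a head and a tail, a device from single-task margin bounds [13].

Deng and Qiao [14] proved NP-hardness for learners that output at most $K$ distinct classifiers, and asked about other learners. A sequential learner may output $n$ different classifiers of any norm, so their result does not cover it. Our reduction uses randomized products [15] and covering by a few assignments [16], starting from theorems of Petrank [17] and Chan [18].

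Theorem 4 uses the low-degree framework for estimation [19], with degree counted in the manner of [20]. Its proof builds a dual certificate, following Sohn and Wein [21]. Related gaps are known for Gaussian clustering [22]. The hard distribution hides a direction [23] of small variance [24].

## 3. Method

There are $n$ tasks. Task $i$ is a distribution $\mathcal D_i$ on $\{x\in\mathbb R^d:\|x\|\le1\}\times\{\pm1\}$. The learner receives independent samples $S_i=\{(x^i_j,y^i_j)\}_{j=1}^m\sim\mathcal D_i^m$. For a matrix $W$ with rows $w_1,\dots,w_n$, the average error and the average hinge risk are

$$\operatorname{er}(W)=\frac1n\sum_i\Pr_{\mathcal D_i}[y\ne\operatorname{sign}\langle w_i,x\rangle],\qquad h(W)=\frac1n\sum_i\mathbb E_{\mathcal D_i}(1-y\langle w_i,x\rangle)_+ .$$

We write $\hat h_i(w)$ for the mean hinge loss on $S_i$, and $\hat h(W)=\frac1n\sum_i\hat h_i(w_i)$.

Let $B\ge1$ and $c\le B^2$. We call $U=(u_1,\dots,u_n)$ a **curriculum of cost $c$** if all $\|u_i\|\le B$ and, for some order $\pi$,

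$$\frac{B^2+BL}{n}\le c,\qquad\text{where }L=\sum_{i=2}^n\|u_{\pi(i)}-u_{\pi(i-1)}\|.$$

The learner knows $B$ and $c$, but neither $U$ nor $\pi$. The condition $h(U)=0$ means that $U$ separates every task with margin $1/B$. The definition allows both gradual drift and jumps. In particular, if the $u_i$ take $K$ distinct values, then

$$(B^2+BL)/n\le 2KB^2/n. \tag{1}$$

### 3.1 Learning in the best order

Fix an order and a set of positions at which it restarts. As in [1], solve task $i$ with the Adaptive SVM

$$w_i=\arg\min_w\ \|w-\tilde w_i\|^2+C\hat h_i(w). \tag{2}$$

Here $\tilde w_i$ is the previous solution, or $0$ at the first task and at restarts. Let $J$ be the average of the $n$ optimal values.

**Proposition 1.** *Fix a curriculum $U$ of cost $c$. Choose the order and the restarts that minimize $J$. For a suitable $C=C(c,n,m,\delta)$, with probability at least $1-\delta$,*

$$\operatorname{er}(W)\le 8h(U)+O\left(\sqrt{\frac{(c+\log(2n/\delta))\log(2m)}{m}}\right).$$

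The proof is in Appendix A. Up to logarithms, a curriculum replaces the sample size $B^2$ by $c$. The search, however, takes exponential time.

### 3.2 Learning without an order

We replace the set of orders by a convex set of task kernels. For $R\ge1$ and $\rho\in(0,1]$, let $\mathcal W(R,\rho)$ consist of all $W$ for which there are symmetric matrices $M\in\mathbb R^{n\times n}$ and $Z\in\mathbb R^{d\times d}$ with

$$\begin{pmatrix}M&W\\W^\top&Z\end{pmatrix}\succeq0,\qquad M_{ik}\ge0,\qquad \operatorname{tr}M+\rho\sum_{i,k}M_{ik}\le n,\qquad \operatorname{tr}Z\le nR^2. \tag{3}$$

The following bound is proved in Appendix B.

**Theorem 1.** *Let $\Lambda=\log(3nmR)$. For any tasks, with probability at least $1-\delta$, every $W\in\mathcal W(R,\rho)$ satisfies*

$$\operatorname{er}(W)\le\hat h(W)+\Big(12R+\frac3\rho\Big)\sqrt{\frac\Lambda m}+\sqrt{\frac{\log(1/\delta)}{2nm}}.$$

The two complexity terms have different origins. Each task has at most $\rho^{-2}$ principal directions with second moment above $\rho^2$. The term $3/\rho$ pays for fitting these directions separately in every task. In the remaining directions, the sampling noise of any two tasks has correlation at most about $\rho$. Since $M$ is nonnegative, this pairwise information controls the entire class, which gives the term $12R$. The split occurs only in the analysis, so no covariance has to be estimated.

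We also show that every curriculum of cost $c$ lies in $\mathcal W(R,\rho)$ for $R^2=16c+8\rho B^2$. Balancing $\rho B^2$ against $\rho^{-2}$ gives the following algorithm.

> **Algorithm 1: Joint learning with an unknown curriculum**
>
> 1. **Input:** $S_1,\dots,S_n$, $B$, $c$.
> 2. Set $\rho=B^{-2/3}$ and $R^2=16c+8B^{4/3}$.
> 3. Minimize $\hat h(W)$ subject to (3), to additive accuracy $1/m$.
> 4. **Return** $W$.

**Theorem 2.** *Algorithm 1 runs in polynomial time. For any tasks and any fixed curriculum $U$ of cost $c$, with probability at least $1-\delta$ its output satisfies*

$$\operatorname{er}(W)\le h(U)+O\left(\sqrt{\frac{(c+B^{4/3})\log(2nmB/\delta)}{m}}\right).$$

The overhead $B^{4/3}$ depends neither on the dimension nor on the number of distinct predictors. For $c\ge B^{4/3}$, the bound matches that of exhaustive search up to logarithms.

### 3.3 Learning with trees and graphs

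Suppose the $u_i$ are joined by a tree of total edge length $L$. Depth-first traversal gives an order of length at most $2L$, so Theorem 2 covers trees.

Now take any graph on the tasks with nonnegative edge weights and Laplacian $\mathcal L$. Put

$$E=\tfrac1n\operatorname{tr}\big(U^\top(I+\mathcal L)U\big),\qquad \kappa=\tfrac1n\operatorname{tr}(I+\mathcal L)^{-1}.$$

If the graph is known, the usual Rademacher bound has order $\sqrt{E\kappa/m}$ [3]. The matrix $(I+\mathcal L)^{-1}$ has unit row sums, and it is entrywise nonnegative because it is the inverse of an M-matrix. Hence (3) holds with

$$M=\frac{(I+\mathcal L)^{-1}}{\kappa+\rho},\qquad Z=U^\top M^{-1}U,\qquad R^2=E(\kappa+\rho).$$

For $E\ge1$, take $\rho=E^{-1/3}$. Theorem 1 then has a complexity term of order $\sqrt{(E\kappa+E^{2/3})\Lambda/m}$. The same program therefore competes with every graph having these two parameters.

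## 4. Lower Bounds

We establish two claims. First, no efficient sequential learner can match Algorithm 1. Second, its exponent is optimal in the low-degree model. In all hard instances, $n$ and $d$ are polynomial in $B$.

### 4.1 Finding a curriculum

Call a learner **sequential** if its output always has the following form. There is a tree on $\{0,1,\dots,n\}$ with root $0$ and parent map $p$, such that $w_0=0$ and

$$w_i\in\operatorname{span}\{w_{p(i)},x^i_1,\dots,x^i_m\}. \tag{4}$$

The tree and the coefficients may depend arbitrarily on the data of all tasks. This covers both algorithms of [1], with any ordering rule and any $C$, and their extension to trees. It also covers fine-tuning by gradient descent with weight decay.

**Theorem 3.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. There is an absolute constant $\eta_0>0$ with the following property. For every $\varepsilon\in(0,\frac12)$, no randomized polynomial-time sequential learner with $m=\lceil B^{2-\varepsilon}\rceil$ meets either of these guarantees with probability $2/3$:*

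*(a) $\operatorname{er}(W)\le\eta_0$ whenever there is a curriculum of cost $1$ with $h(U)=0$;*

*(b) $\operatorname{er}(W)\le\frac12-\varepsilon$ whenever there is a curriculum of cost $1$ with $h(U)\le\varepsilon$.*

The proof is in Appendix C. In case (b), the best order gives error $O(\varepsilon)$ from polylogarithmically many examples per task. Algorithm 1 gives error $2\varepsilon$ from $\tilde O(B^{4/3})$ examples. An efficient sequential learner cannot guarantee a constant advantage over guessing, even with almost $B^2$ examples.

### 4.2 Exploiting a curriculum

Consider a real-valued prediction $F(S_1,\dots,S_n,x)$ of the label of a fresh example $(x,y)\sim\mathcal D_1$. We say that $F$ has **degree** at most $D$ if it is a finite sum of bounded measurable terms, each depending on $x$, $S_1$ and at most $D$ other training sets. The terms may be arbitrarily hard to compute. The class contains all polynomials of degree $D$ in the data.

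**Theorem 4.** *Let $B\to\infty$ and $(D+1)m=o(B^{4/3})$. There is an exchangeable random collection of $n=\lceil B^{10}\rceil$ tasks in dimension $d=\lfloor B^{4/3}\rfloor$ with two properties. With probability $1-o(1)$ it has a curriculum of cost $1$ with $h(U)=0$. Nevertheless,*

$$\inf_{\deg F\le D}\mathbb E(F-y)^2=1-o(1).$$

The proof is in Appendix D. The value $1$ is attained by $F=0$, so these predictors learn essentially nothing. The instance also explains the exponent. In dimension $B^{4/3}$, detecting that a few tasks share a classifier can take as many examples as solving one of them alone.

Low-degree bounds are evidence of hardness, but they do not always predict polynomial-time complexity [25]. We therefore add a weaker bound against all efficient learners.

We use the bipartite planted clique conjecture [26, Conjecture 2.3] in the following form. Let $N$ and $d$ be polynomially related, and let $s=o(\sqrt N)$ and $k=o(\sqrt d)$. Then no polynomial-time test distinguishes, with constant advantage, a uniform $N\times d$ sign matrix from one with a random all-ones $s\times k$ submatrix planted in it.

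**Theorem 5.** *Assume this conjecture and fix $\varepsilon\in(0,1)$. No polynomial-time learner with $m=\lceil B^{1-\varepsilon}\rceil$ has expected average error at most $1/4$ whenever there is a curriculum of cost $1$ with $h(U)=0$. This holds even if it may output arbitrary efficiently evaluable classifiers.*

The proof is in Appendix E.

## 5. Conclusion

A good curriculum can reduce the sample size per task from $B^2$ to polylogarithmic. In the worst case, efficient transfer along a sequence or a tree recovers no polynomial part of this gain. A joint convex method reaches $B^{4/3}$ without assumptions on the input distributions, and it competes with general task graphs as well.

The main limitation is that we prove optimality of the exponent $4/3$ only for low-degree predictors. For all polynomial-time learners, our conditional lower bound has exponent $1$. We have also not determined the optimal dependence on the target error.

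## Appendix A. Proof of Proposition 1

**Cutting the path.** Group the tasks by the integer part of $\ell/B$, where $\ell$ is the path length travelled up to that task. This gives at most $k_0=nc/B^2$ consecutive *pieces*, each of length at most $B$. Restart at the beginning of every piece.

Number the tasks of one piece $1,2,\dots$, and let $J_t$ be the optimal value in (2). Strong convexity gives

$$J_t+\|u_t-w_t\|^2\le\|u_t-w_{t-1}\|^2+C\hat h_t(u_t),\qquad w_0=0.$$

With sums taken over the piece, define

$$V_t=\|u_t-w_t\|^2+\sum_{s\le t}J_s+C\sum_{s>t}\hat h_s(u_s).$$

Then $V_1\le B^2+C\sum_s\hat h_s(u_s)$ and $\sqrt{V_t}\le\sqrt{V_{t-1}}+\|u_t-u_{t-1}\|$. Hence $\sum_sJ_s\le 2V_1+2B^2$. Summing over the pieces shows that the minimum of $J$ is at most $4c+2C\hat h(U)$.

The hinge losses of $U$ lie in $[0,2B]$, and $B^2\le nc$. By Hoeffding's inequality, with probability $1-\delta$,

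$$\hat h(U)\le h(U)+\sqrt{2c\log(1/\delta)/m}. \tag{5}$$

**Generalization.** We use the inequality derived in [1, Appendices A and B] before $\lambda$ is specialized. Fix an order, the restarts and $\lambda>0$. With probability $1-\delta$, the average Gibbs error exceeds its empirical value by at most

$$\frac{\sum_i\operatorname{KL}(Q_i\|P_i)+\log(1/\delta)}{\lambda}+\frac{\lambda}{8nm}.$$

Here $Q_i$ is the posterior for task $i$, and $P_i$ is the preceding posterior or, at a restart, the initial prior.

Take $Q_i=\mathcal N(\gamma w_i,I)$ and $P_i=\mathcal N(\gamma\tilde w_i,I)$, with $\gamma^2=8\log(2m)$ and $\lambda=n\gamma^2C/4$. The Gibbs loss on an example is at most twice its hinge loss plus $e^{-\gamma^2/8}$. The deterministic error is at most twice the Gibbs error. A union bound over at most $(2n)^n$ orders and restart patterns gives

$$\operatorname{er}(W)\le\frac{4J+2\log(2n/\delta)}C+\frac{C\log(2m)}{2m}+\frac1m.$$

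Set $C^2=m(c+\log(2n/\delta))/\log(2m)$, apply (5), and rescale $\delta$. ∎

## Appendix B. Proofs of Theorems 1 and 2

For a matrix $G$ with rows $g_i$, let

$$a(G)=\max\Big\{\max_i\|g_i\|^2,\ \rho^{-1}\max_{i\ne k}\langle g_i,g_k\rangle\Big\}.$$

Since $M$ is entrywise nonnegative, (3) gives $\langle M,GG^\top\rangle\le n\,a(G)$. Positive semidefiniteness gives

$$\lambda^2\langle M,GG^\top\rangle-2\lambda\langle W,G\rangle+\operatorname{tr}Z\ge0\qquad\text{for all real }\lambda.$$

Therefore

$$\langle W,G\rangle\le nR\sqrt{a(G)}\qquad\text{for all }W\in\mathcal W(R,\rho). \tag{6}$$

Taking $G$ with a single nonzero row shows that $\|w_i\|\le nR$.

**Proof of Theorem 1.** Put $t=2\Lambda$. We may assume $t\le\rho^2m$, since otherwise the bound exceeds $1$.

Let $\Pi_i$ project onto the eigenvectors of $\mathbb E_{\mathcal D_i}xx^\top$ with eigenvalue above $\rho^2$. Its rank is at most $\rho^{-2}$. The vector $z=(I-\Pi_i)x$ satisfies $\|z\|\le1$ and $\mathbb Ezz^\top\preceq\rho^2I$.

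*Step 1: the tails.* Let $g_i=\frac1m\sum_j\sigma^i_jz^i_j$ with independent uniform signs $\sigma^i_j$. We have $\mathbb E\|g_i\|\le m^{-1/2}$. By McDiarmid's inequality, $\|g_i\|\le3\sqrt{t/m}$ except with probability $e^{-t}$.

Fix $k\ne i$ and condition on $g_k$. Then $\langle g_i,g_k\rangle$ is an average of $m$ independent centred variables, bounded by $\|g_k\|$ and of variance at most $\rho^2\|g_k\|^2$. By Bernstein's inequality, except with probability $e^{-t}$,

$$\langle g_i,g_k\rangle\le\|g_k\|\Big(\rho\sqrt{\frac{2t}m}+\frac{2t}{3m}\Big)\le3\rho\sqrt{\frac tm}\,\|g_k\|.$$

Thus $a(G)\le9t/m$ except with probability $n^2e^{-t}\le1/(9m^2)$. Always $a(G)\le1/\rho\le\sqrt m$. Consequently

$$\mathbb E\sqrt{a(G)}\le4\sqrt{t/m}. \tag{7}$$

*Step 2: the heads.* In the range of each $\Pi_i$, choose a $1/m$-net of the ball of radius $nR$, of size at most $e^{\Lambda/\rho^2}$. Let $\phi(s)=\min\{1,(1-s)_+\}$. For a tuple $v=(v_1,\dots,v_n)$ of net points, define

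$$\Gamma_v=\sup_{W\in\mathcal W(R,\rho)}\frac1n\sum_i(\mathbb E_{\mathcal D_i}-\hat{\mathbb E}_{S_i})\,\phi\big(y\langle v_i,x\rangle+y\langle w_i,z\rangle\big).$$

Symmetrization, contraction, (6) and (7) give $\mathbb E\Gamma_v\le8R\sqrt{2\Lambda/m}$. Changing one example changes $\Gamma_v$ by at most $1/(nm)$. Apply McDiarmid's inequality and a union bound over the at most $e^{n\Lambda/\rho^2}$ tuples. With probability $1-\delta$, for all $v$,

$$\Gamma_v\le8R\sqrt{\frac{2\Lambda}m}+\frac1\rho\sqrt{\frac\Lambda{2m}}+\sqrt{\frac{\log(1/\delta)}{2nm}}.$$

Given $W$, choose $v_i$ within $1/m$ of $\Pi_iw_i$. Then $\langle v_i,x\rangle+\langle w_i,z\rangle$ is within $1/m$ of $\langle w_i,x\rangle$, which costs $2/m$ in total. Finally, $\phi$ lies between the classification loss and the hinge loss. Collecting the terms proves the theorem. ∎

**Proof of Theorem 2.** We first show that $U\in\mathcal W(R,\rho)$ for $R^2=16c+8\rho B^2$. Subdivide the pieces from Appendix A so that each contains at most $s=\lceil n/k_0\rceil\le1+B^2/c$ tasks. There are now at most $2k_0$ pieces.

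For each suffix $A$ of a piece, let $v_A$ be the increment of $u$ at the first task of $A$. If $A$ is the whole piece, let $v_A$ be its first vector. Then $U=\sum_A\mathbf 1_Av_A^\top$, and $\sum_A\|v_A\|\le2B$ within each piece. Discard zero increments, put $\lambda^{-1}=2B(1+\rho s)$, and set

$$M=\sum_A\lambda\|v_A\|\,\mathbf 1_A\mathbf 1_A^\top,\qquad Z=\sum_A\frac{v_Av_A^\top}{\lambda\|v_A\|}.$$

The block matrix in (3), with $W=U$, is a sum of positive semidefinite matrices of rank one. Each row of $M$ has at most $s$ nonzero entries, all in $[0,2B\lambda]$. Hence

$$\operatorname{tr}M+\rho\sum_{i,k}M_{ik}\le2B\lambda n(1+\rho s)=n,$$

$$\operatorname{tr}Z\le 4Bk_0/\lambda=8nc(1+\rho s)\le n(16c+8\rho B^2).$$

So $U$ is feasible, and the output satisfies $\hat h(W)\le\hat h(U)+1/m$. Theorem 1 and (5) give the error bound. The optimization is a semidefinite program of polynomial size. Its feasible set is polynomially bounded and contains a ball of inverse polynomial radius, so it can be solved to the stated accuracy in polynomial time. ∎

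## Appendix C. Proof of Theorem 3

An *atom* is a list of $k$ distinct coordinates from $[v]$, each with a sign. For a *pattern* $z\in\{\pm1\}^v$, let $e(z,a)$ be the fraction of the entries of the atom $a$ that disagree with $z$.

**Lemma 1.** *There are constants $k$, $K$, $\lambda>0$, $\theta<1$, $\eta$ and $\zeta$ for which it is NP-hard to distinguish the following cases, given an explicit distribution on atoms.*

- *YES: there are $K$ patterns such that a random atom agrees entirely with one of them with probability at least $1-\zeta$.*
- *NO: every pattern $z$ satisfies $\mathbb E_a\exp(\lambda(\eta-e(z,a)))\le\theta/K$.*

*One can take (a) $\zeta=0$ and some $\eta>0$, or (b) $\zeta\le\varepsilon'$ and $\eta=\frac12-\varepsilon'$, for any $\varepsilon'\in(0,\frac12)$.*

*Proof.* (a) By [17], for some $\theta_0>0$ it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves a $\theta_0$ fraction of the edges monochromatic.

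Use one coordinate for each pair of a vertex and a colour. Encode a colour by $+1$ in its own coordinate and $-1$ in the other two. An atom encodes a random edge with a random ordered pair of distinct colours, so $k=6$. The $K=6$ colour permutations of a proper colouring cover all atoms.

In the NO case, a pattern agrees entirely with at most a $(1-\theta_0)/6$ fraction of the atoms. On the other atoms $e\ge1/6$. The expectation is thus at most $e^{\lambda\eta}\big((1-\theta_0)/6+e^{-\lambda/6}\big)$. This is a constant below $1/6$ if $\lambda$ is large and then $\eta$ is small.

(b) Let $k=2^j-1\ge3$. Let $H\subset\{\pm1\}^k$ be the Hadamard code, a balanced pairwise independent subgroup of size $K=k+1$. Consider variables divided into $k$ disjoint parts. A constraint selects one variable from each part and requires their values to lie in a specified coset of $H$. By [18, Theorem 1.1], for every $\zeta>0$ it is NP-hard to distinguish instances of value at least $1-\zeta$ from instances of value at most $K2^{-k}+\zeta$. Take $\zeta\le\min\{\varepsilon',2^{-k}\}$.

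An atom is a random constraint with a random element of its coset. For $s\in\{\pm1\}^k$, let $z\cdot s$ be $z$ with part $i$ multiplied by $s_i$. In the YES case, use the patterns $z^*\cdot s$ for $s\in H$, where $z^*$ is an optimal assignment.

In the NO case, suppose that the entrywise product of an atom with $z$ equals $s$. Then $z\cdot s$ satisfies the atom's constraint. So each $s$ has probability at most $2K2^{-k}$. Compare with the uniform distribution and apply Hoeffding's lemma. For $\lambda=4k\varepsilon'$, the expectation is at most

$$2K\exp\big(\lambda^2/(8k)-\lambda\varepsilon'\big)=2Ke^{-2k\varepsilon'^2}.$$

This is at most $1/(2K)$ for large $k$. ∎

**The tasks.** Use case (a) of the lemma for part (a) of the theorem. Use case (b) with $\varepsilon'=\varepsilon/20$ for part (b). Pad the coordinates so that $v$ is at least the instance size. For a constant $C_0$, set

$$t=\lceil C_0\log v\rceil,\qquad q=vt,\qquad N=q^{\lceil8/\varepsilon\rceil},\qquad d=B^2=qN,\qquad n=2K^td.$$

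Choose $C_0$ so that $\theta^t\le1/(8d)$ for large $v$. All these quantities are polynomial in $v$.

The $d$ coordinates form $N$ *blocks*, and each block consists of $t$ copies of $[v]$. Each task is specified by $t$ independent random atoms, one for each copy. To draw an example, choose uniformly a block, a copy, and an entry of that copy's atom. Output the corresponding basis vector, labelled with the sign of the entry.

**YES case.** Choose one of the $K$ patterns for each copy, and repeat the result in every block. This gives $K^t$ vectors of norm $B$. Assign to each task the best of them. By (1), this is a curriculum of cost $1$. Its expected hinge risk is at most $2\zeta$, so $h(U)\le20\zeta$ with probability at least $0.9$.

**NO case.** Say that $z\in\{\pm1\}^q$ *fits* a task if it disagrees with at most an $\eta$ fraction of the task's $kt$ entries. By Markov's inequality and independence, a fixed $z$ fits a random task with probability at most $(\theta/K)^t$. The probability that some $z$ fits $q$ tasks is therefore at most

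$$2^q\big(n(\theta/K)^t\big)^q=(4d\theta^t)^q\le2^{-q}.$$

Assume that this does not happen, and consider any output of the form (4).

An Euler tour of its tree has $2n$ steps. Put $T=q^2$ and cut the tour into at most $3n/T$ segments of at most $T$ steps. Each segment visits a connected subtree, consisting of a top node and at most $T$ other nodes. The training sets of those other nodes touch at most $Tm$ blocks.

On an untouched block, (4) makes every weight vector of the subtree a scalar multiple of the top node's vector. Their predictions on that block follow one of three patterns, according to the sign of the scalar. So at most $3q$ tasks of the subtree have error at most $\eta$ on that block.

The number of pairs of a task and a block with error at most $\eta$ is thus at most

$$\frac{3n}T\big((T+1)Tm+3qN\big)\le nN\Big(\frac{6q^3m}{d}+\frac9q\Big)=o(nN).$$

The last step uses $m/d\le2d^{-\varepsilon/2}\le2q^{-4}$. Hence $\operatorname{er}(W)\ge\eta-o(1)$.

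**The reduction.** Generate the tasks and their samples, run the learner, and compute its error exactly from the explicit distributions. Accept if the error is at most $\eta_0=\eta/2$ in part (a), or at most $\frac12-\varepsilon$ in part (b). YES instances are accepted with probability at least $0.6$. Large NO instances are accepted with probability at most $2^{-q}$. This would give $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

## Appendix D. Proof of Theorem 4

**The tasks.** Choose $q$ with $m=o(q)$ and $(D+1)q=o(d)$. Let $\mu=2\sqrt d/B$, so that $\mu^2\le4/\sqrt d$. We define two laws for a pair $(\tilde x,y)$. In both, $y$ is uniform.

- Under $Q$, $\tilde x\sim\mathcal N(0,I_d)$ is independent of $y$.
- Under $P_v$, for a unit vector $v$, we have $y\tilde x=\xi v+(I-vv^\top)g$. Here $\xi\sim\mathrm{Unif}[\mu,2\mu]$, $g\sim\mathcal N(0,I_d)$ and $y$ are independent.

Let $\beta=1/(8B^2)$ and $K=\lceil\beta n\rceil$. Draw independent uniform unit vectors $v_1,\dots,v_K$. Each task is independently a *decoy* with probability $\beta$, and otherwise has a uniform type $k\in[K]$. It receives a batch $X_i$ of $q$ independent pairs, from $Q$ if it is a decoy and from $P_{v_k}$ otherwise. The distribution $\mathcal D_i$ is uniform on this batch, with inputs $x=\tilde x/\max\{2\sqrt d,\|\tilde x\|\}$.

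By standard Gaussian and binomial concentration, the following hold with probability $1-o(1)$:

- all $\|\tilde x\|\le2\sqrt d$;
- there are at most $2\beta n$ decoys;
- the $q\times d$ matrix of each decoy's vectors $\tilde x$ has least singular value at least $\sqrt d/2$.

Then $Bv_k$ has zero hinge loss on all tasks of type $k$. The labels of each decoy are interpolated by a vector of norm at most $4\sqrt q\le B$. There are at most $3\beta n+1$ distinct vectors, so by (1) they form a curriculum of cost $1$.

Let $\nu=Q^q$ and $\ell_v=dP_v^q/d\nu$. Below, $\|\cdot\|$ denotes the $L^2$ norm under a product of copies of $\nu$. We first show that a few related batches look like noise.

**Lemma 2.** *There is $\chi=o(1)$ such that $\big\|\mathbb E_v\prod_{j=1}^k\ell_v(X_j)\big\|^2\le1+\chi$ for all $k\le D+1$.*

*Proof.* Let $s=\langle v,v'\rangle$. The ratio $dP_v/dQ$ depends only on $y\langle v,\tilde x\rangle$. The bivariate normal density gives

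$$\mathbb E_Q\Big[\frac{dP_v}{dQ}\frac{dP_{v'}}{dQ}\Big]=\frac{1}{\sqrt{1-s^2}}\,\mathbb E_{\xi,\xi'}\exp\frac{2s\xi\xi'-s^2(\xi^2+\xi'^2)}{2(1-s^2)}\le\frac{e^{4\mu^2|s|}}{\sqrt{1-s^2}},$$

where we used $\xi^2+\xi'^2\ge2\xi\xi'$. The squared norm in the lemma is the expectation of the $p$-th power of the left side over independent $v,v'$, with $p=kq=o(d)$.

The density of $s$ is at most $\sqrt{d/(2\pi)}\,(1-s^2)^{(d-3)/2}$. Substituting $s=t/\sqrt d$ bounds the squared norm by

$$\frac1{\sqrt{2\pi}}\int_{\mathbb R}\exp\Big(-\Big(1-\frac{p+3}d\Big)\frac{t^2}2+\frac{16p}d|t|\Big)\,dt=1+o(1).\qquad∎$$

**Isolating one type.** It suffices to prove $|\mathbb E[Fy]|\le o(1)\sqrt{\mathbb EF^2}$ uniformly in $F$.

Condition on the type of task 1 and on the indices that select all training and test examples from the batches. With probability at most $\beta+m/q=o(1)$, task 1 is a decoy or its test index also occurs in its training set. By Cauchy–Schwarz, this event contributes $o(1)\sqrt{\mathbb EF^2}$.

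Otherwise, also condition on the identities and batches of all tasks that are neither decoys nor of the same type as task 1. Let $v$ be the vector of that type. Let $Z$ be the batch $X_1$ with the test label $y$ removed.

Each remaining task other than task 1 now independently shares the type of task 1 with probability $\alpha\le1/(\beta^2n)$, and is a decoy otherwise. Given $v$, its batch has density $1+\alpha(\ell_v-1)$ with respect to $\nu$. The predictor is a sum of functions of $Z$ and at most $D$ of these batches. Note that

$$\tau:=\alpha\sqrt{2nD}=O(\sqrt D/B)=o(1).$$

**A dual certificate.** For sets $T$ of at most $D$ of these tasks, define functions of $X_T=(X_j)_{j\in T}$ by

$$A_T=\mathbb E_{v\mid Z}\prod_{j\in T}(\ell_v(X_j)-1),\qquad Y_T=\mathbb E_{v,y\mid Z}\Big[y\prod_{j\in T}(\ell_v(X_j)-1)\Big].$$

Since $A_\emptyset=1$, the equations

$$\sum_{T'\subseteq T}H_{T'}A_{T\setminus T'}=Y_T \tag{8}$$

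define functions $H_T$ recursively. Each of $A_T$, $Y_T$ and $H_T$ is *centred*, meaning that its $\nu$-integral over any single $X_j$ with $j\in T$ is zero. Put

$$\Psi=\sum_{|T|\le D}\Big(\frac\alpha{1-\alpha}\Big)^{|T|}H_T(X_T)\,\mathbf 1[\text{all tasks in }T\text{ are decoys}].$$

For fixed $Z$, the Hoeffding decomposition under $\nu$ writes $F=\sum_{|T|\le D}F_T(X_T)$ with centred $F_T$. In $\mathbb E[F_T\Psi\mid Z]$, a term indexed by $T'\not\subseteq T$ vanishes because $H_{T'}$ is centred.

For $T'\subseteq T$, condition on $v$. Each $j\in T'$ is integrated against $(1-\alpha)\nu$. Each $j\in T\setminus T'$ is integrated against $(1+\alpha(\ell_v-1))\nu$, where the constant $1$ contributes nothing because $F_T$ is centred. By (8),

$$\mathbb E[F_T\Psi\mid Z]=\alpha^{|T|}\sum_{T'\subseteq T}\langle F_T,H_{T'}A_{T\setminus T'}\rangle=\alpha^{|T|}\langle F_T,Y_T\rangle=\mathbb E[F_Ty\mid Z].$$

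Summing over $T$ gives

$$\mathbb E[Fy\mid Z]=\mathbb E[F\Psi\mid Z]. \tag{9}$$

**The certificate is small.** For a family $f=(f_T)$, write

$$|f|=\sum_{k=0}^D\frac{\tau^k}{k!}\max_{|T|=k}\|f_T\|.$$

The terms of $\Psi$ are orthogonal given $Z$, again by centring. Using $\alpha\le1/2$ and $k!\le D^k$, we get

$$\mathbb E[\Psi^2\mid Z]\le\sum_{k=0}^D\frac{(2\alpha^2n)^k}{k!}\max_{|T|=k}\|H_T\|^2\le|H|^2. \tag{10}$$

Norms multiply for functions of disjoint sets of batches. So (8) implies $|H|\le|Y|+|H|(|A|-1)$. In particular, $|H|\le2|Y|$ whenever $|A|-1\le1/2$.

It remains to average over $Z$. The density of $Z$ cancels the denominator in Bayes' formula. Hence, by Jensen's inequality, both $\mathbb E\|A_T\|$ and $\mathbb E\|Y_T\|$ are at most

$$\Big\|\mathbb E_v\Big[\ell_v(X_1)\prod_{j\in T}(\ell_v(X_j)-1)\Big]\Big\|\le2^{|T|}\sqrt{1+\chi}.$$

The inequality follows by expanding the product and applying Lemma 2. Under $\nu$ the label $y$ is uniform and independent of $Z$, so we also have $\mathbb E|Y_\emptyset|\le\|\mathbb E_v\ell_v-1\|\le\sqrt\chi$. Therefore

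$$\mathbb E(|A|-1)\le2(e^{2\tau}-1)=o(1),\qquad \mathbb E|Y|\le\sqrt\chi+2(e^{2\tau}-1)=o(1).$$

Let $\omega(Z)=\min\{1,\,2|Y|+2(|A|-1)\}$. Then

$$|\mathbb E[Fy\mid Z]|\le\omega(Z)\sqrt{\mathbb E[F^2\mid Z]}.$$

This is immediate if $\omega=1$, and follows from (9) and (10) otherwise. Since $\mathbb E\omega^2\le\mathbb E\omega=o(1)$ uniformly in the conditioning, Cauchy–Schwarz completes the proof. ∎

## Appendix E. Proof of Theorem 5

Let $q\to\infty$ and set

$$g=\lceil q^{1+\varepsilon}\rceil,\quad d=qg,\quad k=\lceil q\log^2q\rceil,\quad B^2=gk,\quad s=4B^2,\quad N=s^3.$$

Then $k=o(\sqrt d)$, $s=o(\sqrt N)$ and $m=o(q)$.

Given an $N\times d$ sign matrix, append $N-1$ groups of $s$ rows. Each group is uniform, except that it equals $+1$ on its own random set of $k$ columns. Shuffle all $n=N+(N-1)s\ge Ns$ rows.

For each row $a$, independently partition the columns at random into $q$ parts of size $g$, and draw uniform labels $y_1,\dots,y_q$. Let $x_j$ equal $y_ja/\sqrt g$ on part $j$ and zero elsewhere. The task of this row is uniform on the pairs $(x_j,y_j)$. Run the learner, and accept if the task of some original row has error at most $1/3$.

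**Null case.** For an original row, the labels are independent of the inputs, and at least $q-m$ of them are unseen. By Hoeffding's inequality and a union bound, the acceptance probability is $o(1)$.

**Planted case.** There are $N$ groups, including the planted one. For a group with column set $I$, the vector $u=\sqrt g\,\mathbf 1_I$ has norm $B$, and $y_j\langle u,x_j\rangle$ counts the columns of $I$ in part $j$. A part misses $I$ with probability at most $e^{-k/q}$. So with probability $1-o(1)$, all these counts are at least $1$.

Each ungrouped task has orthonormal inputs and is interpolated by $\sum_jy_jx_j$, which has norm $\sqrt q\le B$. We have used at most $2N$ vectors, so (1) gives a curriculum of cost $1$ with $h(U)=0$.

The groups contain a $1-o(1)$ fraction of the tasks, and they are exchangeable from the learner's point of view. The expected average error on the planted group is therefore at most $1/4+o(1)$. By Markov's inequality, the test accepts with probability at least $1/4-o(1)$. This contradicts the conjecture. ∎
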